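# EXACT SOFTMAX ATTENTION CAN BE VERIFIED IN LINEAR TIME WITH ONE EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating softmax attention exactly on $N$ queries and keys takes $N(N-1)$ exponentials or logarithms. How many are needed to check an output supplied by an untrusted party? We show that one is enough. We give an unconditionally sound interactive proof in which the verifier runs in time linear in the input, receives $O(\log^4N)$ real numbers, and evaluates a single exponential. One exponential also suffices for a whole transformer. The main tool is a protocol that carries linear claims through an entrywise group homomorphism, which need not be algebraic. Two lower bounds explain what the protocol depends on. A verifier with $t$ exp/log evaluations, $c$ received reals and $R$ rounds must satisfy $t(c+1)^R\ge N-1$, so interaction is necessary. For an exact GELU layer, no amount of interaction improves on spot-checking the activations.

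## 1 INTRODUCTION

Softmax attention (Vaswani et al., 2017) maps queries $Q\in\mathbb R^{n\times d}$, keys $K\in\mathbb R^{m\times d}$ and values $v\in\mathbb R^m$ to

$$\mathcal A_{n,d,m}(Q,K,v)_i=\frac{\sum_j e^{s_{ij}}v_j}{\sum_j e^{s_{ij}}},\qquad s_{ij}=(QK^\top)_{ij}.\tag{1}$$

Anonymous (2026) determined its cost in exact-real circuits over $+,-,\times,/,\exp,\ln$. Such a circuit needs $n(m-1)$ exp/log gates. For $n=m=N$ and $d=\lceil N^a\rceil$ with $0<a\le1$, it needs $N^{\omega(1,a,1)+o(1)}$ gates in total, where $\omega(1,a,1)\ge2$ is the rectangular matrix-multiplication exponent.

Checking can be much cheaper than computing. With the help of an untrusted prover, a structured polynomial computation can be checked without looking at its intermediate values. Exact attention seems to be out of reach of these methods. Its exponentials are algebraically independent over the inputs, and no arithmetic circuit recognizes the relation $y=e^x$. *How many exponentials must one evaluate to check exact attention, and how many must one even see?*

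We show that the verifier can evaluate one exponential and see only polylogarithmically many numbers besides the input and output.

### 1.1 Our contributions

1. **Main result: verification with one exponential.** Theorem 1 verifies (1) on all real inputs in time $O((n+m)d)$. Theorem 2 extends this to matrix programs, including transformers, still with one exponential in total.
2. **Technical core: a protocol for entrywise homomorphisms.** Theorem 6 reduces a linear claim about $f(x)$ to polylogarithmically many linear claims about $x$ and scalar equations $f(\alpha)=\beta$. It uses only the homomorphism law of $f$.
3. **Limits: interaction and the choice of function both matter.** Theorem 7 turns the score-difference dimension of Anonymous (2026) into a trade-off between exponentials, communication and rounds. Theorem 11 shows that verifying $nm$ exact GELU activations with error $\varepsilon$ takes $(1-\varepsilon)nm$ evaluations of the Gaussian distribution function.

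### 1.2 Related work

The closest protocol for attention is that of Chen et al. (2026). Their verifier receives all the exponentials and checks random products of them, in the manner of the batch test of Bellare et al. (1998). Its communication and time remain quadratic. We use the same test as our last step.

Sum-check protocols (Lund et al., 1992; Goldwasser et al., 2015; Thaler, 2013) verify arithmetic circuits, including circuits over infinite rings (Soria-Vazquez, 2022). Recent variants handle approximate arithmetic (Bitan et al., 2025) or finite exponential tables (Solberg, 2026). They do not verify the real function (1). Lin & Myrisiotis (2026) extend evaluation lower bounds to machines with branching but no prover.

The design of our core protocol comes from batch verification of unique witnesses. Reingold et al. (2016; 2018) introduced checksums that force a cheating prover to make many errors, followed by subsampling and recursion. Folding is due to Rothblum et al. (2013), and random affine maps before folding are due to Rothblum & Rothblum (2020). Those protocols need a small circuit that checks each witness. We replace that circuit by a homomorphism test on random buckets and give a direct analysis over $\mathbb R$. Our lower bounds use the differential forms of Ax (1971) and Rosenlicht (1976).

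**Table 1:** Checking exact attention for $n=m=N$ and $d=\lceil N^a\rceil$.

| Method | Reals received | Verifier time | exp/log evaluations |
|---|---|---|---|
| Optimal re-evaluation (Anonymous, 2026) | $0$ | $N^{\omega(1,a,1)+o(1)}$ | $N(N-1)$ |
| Chen et al. (2026) | $\Theta(N^2)$ | $\widetilde O(N^2)$ | $O(N)$ |
| **This work** | $O(\log^4N)$ | $O(Nd)$ | $1$ |

## 2 VERIFICATION MODEL AND LINEAR-TIME UPPER BOUND

### 2.1 Model and preliminaries

A *verifier* for a map $\mathcal F$ receives an input $\zeta$ and a claimed output $o$. For each input size it is a finite tree with accepting and rejecting leaves and four kinds of internal node:

- An *operation* applies $+,-,\times,/,\exp$ or $\ln$ to earlier values or real constants. An undefined operation causes rejection.
- A *test* branches on the sign of a value.
- A *message* receives one real number from the prover.
- A *coin* moves to a uniformly random child, which the prover sees.

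Time counts operations, tests, messages and random bits. The number of *rounds* is the largest number of coin nodes on a path.

The verifier has *error $\varepsilon$ on $U$* if two conditions hold for every $\zeta\in U$. Some prover makes it accept $\mathcal F(\zeta)$ with probability one. No prover makes it accept any other output with probability above $\varepsilon$. Provers are computationally unrestricted.

A *matrix program* is a straight-line program on real matrices whose side lengths are powers of two. Its instructions are transposition, matrix product, entrywise $+,-,\times$, and entrywise $\exp$, $\ln$, reciprocal and sign. Constant matrices count as inputs. An input is *regular* if $\ln$ meets only positive entries, and reciprocal and sign meet only nonzero entries.

### 2.2 Linear-time verification

**Theorem 1 (Attention).** *The map $\mathcal A_{n,d,m}$ has a verifier with error $1/3$ on all real inputs that runs in time $O((n+m)d)$ and evaluates one exponential and no logarithm. It receives $O(\log^4(2nmd))$ reals in $O(\log^3(2nmd))$ rounds. Beyond standard evaluation, the honest prover uses $\widetilde O(nm+(n+m)d)$ arithmetic operations.*

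This is a case of the following statement.

**Theorem 2 (Matrix programs).** *Consider a matrix program with $T\ge2$ instructions, at most $2^\ell$ entries per matrix, and $I$ input and output entries in total. It has a verifier with error $1/3$ on regular inputs that runs in time $O(I)+T\operatorname{poly}(\ell,\log T)$ and evaluates one exponential and no logarithm. The verifier receives $O(\ell^4T\log T)$ reals in $O(\ell^3T\log T)$ rounds. The honest prover runs the program and uses $T2^\ell\operatorname{poly}(\ell,\log T)$ further arithmetic operations.*

### 2.3 Proof overview

Sum-check reduces a false output to a false linear claim about the array $E=\exp(QK^\top)$. We repeatedly halve the set of entries that the claim involves.

Discarding a random half at once would fail, since the prover could hide its error in one entry. So we first ask for a short checksum of $E$. At most one array close to $E$ has that checksum. The identity $\prod e^{x_u}=e^{\sum x_u}$, applied to random buckets, rules this array out. The prover's claims can then be explained only by many wrong entries. We fold the array to polylogarithmic length while preserving this property, and only then discard half.

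Each halving produces a few equations $e^\alpha=\beta$. All of them are checked together at the end.

## 3 LINEAR CLAIMS AND CHECKSUMS

Fix $\ell\ge1$ and put $\Delta=8\ell$. Let $b$ be least with $2^b\ge3\Delta^3$. Numerical challenges are uniform in $[q]=\{1,\dots,q\}$, where $q=CT\ell^52^{\ell\Delta}$ for a large absolute constant $C$.

An *array of order $k\le\ell$* is a map $F:\mathbb F_2^k\to\mathbb R$. The *distance* between two arrays is the number of positions where they differ. Identifying $\mathbb F_2$ with $\{0,1\}$, the multilinear extension of $F$ is

$$\widetilde F(z)=\sum_u\operatorname{eq}(z,u)F(u),\qquad \operatorname{eq}(z,u)=\prod_i\big(z_iu_i+(1-z_i)(1-u_i)\big).$$

It can be evaluated in time $O(2^k)$ by eliminating one variable at a time.

**Definition 3 (Claims).** A *claim* about $F$ is an equation

$$\sum_u F(u)\prod_{i=1}^k\phi_i(\lambda_i(u))=y,$$

where each $\lambda_i:\mathbb F_2^k\to\mathbb F_2$ is affine and $\phi_i:\mathbb F_2\to\mathbb R$. A *point claim* is one of the form $\widetilde F(z)=y$.

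If $\iota:\mathbb F_2^j\to\mathbb F_2^k$ is an affine injection, a claim about $F\circ\iota$ is also a claim about $F$: extend its $j$ forms and add $k-j$ indicator factors for the image. In particular, we may change coordinates freely.

A *reduction* for a list of assertions about $F$ is a protocol in which the verifier, without access to $F$, rejects or outputs a point claim. True assertions and an honest prover must give a true output. The reduction has *error $\delta$* if, for every array $F^*$ that is fixed before it starts and violates an assertion, no prover obtains an output satisfied by $F^*$ with probability above $\delta$. The array $F^*$ need not be the true one.

**Lemma 4 (Sum-check reductions).** *The following lists of $J$ assertions have reductions with error $O(\ell^3/q)$ and verifier time $J\operatorname{poly}(\ell,\log q)$.*

*(a) Any $J$ claims, using $O(\ell^2)$ reals and $O(\ell)$ rounds.*

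*(b) The $J=2^b$ assertions $\prod_{u\in\mathbb F_2^{k-b}}F(p,u)=\beta_p$ for $p\in\mathbb F_2^b$, using $O(\ell^3)$ reals and $O(\ell^2)$ rounds.*

*The honest prover uses $J2^k\operatorname{poly}(\ell)$ arithmetic operations.*

*Proof.* Let $g$ have degree at most $e$ in each of $k$ variables. Sum-check (Lund et al., 1992) turns a claimed value of $\sum_{u\in\{0,1\}^k}g(u)$ into a claimed value of $g(z)$, using $k$ rounds and $k(e+1)$ reals. A false value leads to rejection or to a false value, except with probability $ke/q$.

(a) Combine the claims with random coefficients. If $F^*$ violates one claim, it violates the combination except with probability $1/q$. On the cube, each factor $\phi(\lambda(u))$ has the form $\alpha+\beta\prod_{i\in B}(1-2u_i)$. The combined weight is therefore a polynomial $w$ of individual degree at most $k$, which the verifier can evaluate. Sum-check on $w\widetilde F$ gives a claimed value $y'$ at a point $z$. The prover sends $y$, and the verifier checks $w(z)y=y'$ and outputs $\widetilde F(z)=y$. If $y'$ is wrong for $F^*$, so is $y$.

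(b) Put $F_k=F$ and $F_j(u)=F_{j+1}(u,0)F_{j+1}(u,1)$. The assertions say that $F_b=\beta$. Replace them by $\widetilde F_b(z)=\widetilde\beta(z)$ for random $z$, with error $b/q$. For $j=b,\dots,k-1$, apply sum-check to

$$\widetilde F_j(z)=\sum_u\operatorname{eq}(z,u)\widetilde F_{j+1}(u,0)\widetilde F_{j+1}(u,1).$$

The prover supplies the two final values of $\widetilde F_{j+1}$. The verifier checks them against the sum-check value and merges them by (a).

The honest prover computes its messages by direct summation over the cube. □

The *checksum* of $F$ consists of the $4\Delta$ numbers

$$\operatorname{ck}(F)_h=\sum_uF(u)\,h^{u_1+2u_2+\dots+2^{k-1}u_k},\qquad h=1,\dots,4\Delta.$$

An asserted checksum is a list of $4\Delta$ claims.

**Lemma 5 (Checksum distance).** *Distinct arrays at distance at most $4\Delta$ have distinct checksums.*

*Proof.* Their difference defines a nonzero polynomial in $h$ with at most $4\Delta$ terms. By Descartes' rule of signs, it has fewer than $4\Delta$ positive roots. □

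## 4 A PROTOCOL FOR ENTRYWISE HOMOMORPHISMS

Let each of $G_1,G_2$ be $(\mathbb R,+)$, $(\mathbb R^\times,\cdot)$ or $(\mathbb R_{>0},\cdot)$, and let $f:G_1\to G_2$ be a homomorphism. This covers $\exp$, $\ln$, reciprocal and sign. Let $x$ be an array of order at most $\ell$ with entries in $G_1$. An *obligation* is either a claim about $x$ or an equation $f(\alpha)=\beta$ with explicit $\alpha\in G_1$ and $\beta\in G_2$.

**Theorem 6 (Homomorphism protocol).** *There is a protocol that starts from a claim about $f(x)$ and rejects or outputs $\operatorname{poly}(\ell)$ obligations. If the claim is true, the honest prover makes all obligations true. If it is false, then with probability at least $1/2$ the verifier rejects or some obligation is false.*

*The protocol uses $O(\ell^4)$ reals, $O(\ell^3)$ rounds and verifier time $\operatorname{poly}(\ell,\log q)$. The verifier neither reads $x$ nor evaluates $f$. Given $x$ and $f(x)$, the honest prover uses $2^\ell\operatorname{poly}(\ell)$ arithmetic operations.*

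The protocol runs in phases. At the start of a phase, the verifier holds an affine injection $\iota$ defined on $\mathbb F_2^k$ and a list of at most $2^b$ claims about $E=f(x\circ\iota)$. Initially $\iota$ is the identity.

Say that the prover is *caught* once the verifier has rejected or recorded a false obligation. Call a list *far* from an array $F$ if no array within distance $\Delta$ of $F$ satisfies all its claims. We describe a phase with $k>b$ and analyze it under the assumption that its list contains a false claim.

**1. Making the list far.** The prover sends a checksum for $E$, which is added to the list. The verifier then draws a uniform matrix $A\in\mathbb F_2^{b\times(k-b)}$ and puts the position $(u',u'')$ in *bucket* $u'+Au''$.

For each bucket $p$, the prover sends $\alpha_p\in G_1$ and $\beta_p\in G_2$, and the verifier checks these memberships. The two numbers are asserted to be the aggregates of $x\circ\iota$ and of $E$ over the bucket, under the respective group operations. The verifier records the obligations $f(\alpha_p)=\beta_p$.

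The verifier now applies Lemma 4 in the coordinates $(u'+Au'',u'')$, using (a) for sums and (b) for products. The assertions about the $\alpha_p$ become one claim about $x$, which is recorded as an obligation. Those about the $\beta_p$ become one claim about $E$, which is added to the list.

*Analysis.* Once the checksum is sent, Lemma 5 leaves at most one array $E^*$ within distance $\Delta$ of $E$ that satisfies the list. If there is none, the list is already far. Otherwise $E^*\ne E$, because the list contains a false claim.

Two positions share a bucket with probability at most $2^{-b}$. So, except with probability $\Delta2^{-b}$, some bucket $p$ contains exactly one position where $E^*$ and $E$ differ. Their aggregates over this bucket then differ. For products, this uses that the entries of $E$ are nonzero. There are three cases.

- If $\alpha_p$ is wrong, the recorded claim about $x$ is false, up to the reduction error.
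- If $\alpha_p$ is right and $\beta_p$ is wrong, the obligation $f(\alpha_p)=\beta_p$ is false, since $f$ is a homomorphism.
- If both are right, $E^*$ violates the assertion about $\beta_p$. Up to the reduction error, it violates the new claim.

Thus the prover is caught or the list is far from $E$, except with probability $\Delta2^{-b}+O(\ell^3/q)$.

**2. Folding.** Set $F=E$. For $j=k,k-1,\dots,b+1$, we replace the array $F$ of order $j$ by one of order $j-1$.

The verifier draws a uniform $a\in\mathbb F_2^{j-1}$ and defines

$$F_0(u)=F(u,0),\qquad F_1(u)=F(u+a,1).$$

We call $\{(u,0),(u+a,1)\}$ a *pair*. The prover sends checksums $c_0,c_1$ for $F_0,F_1$. Lemma 4(a), applied to the array $(u,i)\mapsto F_i(u)$, then reduces the list to a claim

$$(1-z')\widetilde F_0(z)+z'\widetilde F_1(z)=y.$$

The prover sends values $y_0,y_1$ for $\widetilde F_0(z),\widetilde F_1(z)$, and the verifier checks that they satisfy this equation. Finally the verifier draws $\rho\in[q]$. The new array is $F'=F_0+\rho F_1$, and the new list is

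$$\operatorname{ck}(F')=c_0+\rho c_1,\qquad \widetilde{F'}(z)=y_0+\rho y_1.$$

*Analysis.* Suppose the old list, which contains a checksum, is far from $F$. At most one array $F^\circ$ within distance $2\Delta$ of $F$ satisfies it. If $F^\circ$ exists, it is fixed before $a$ is drawn and has more than $\Delta$ errors. The probability that two of its errors form a pair is at most $\Delta^2/2^{j-1}$. Outside this event, no array that differs from $F$ on at most $\Delta$ pairs satisfies the old list.

At most one array that differs from $F$ on at most $\Delta$ pairs has the checksums $c_0,c_1$. It is fixed before the reduction and violates the old list. Up to the reduction error, it therefore does not have both values $y_0,y_1$.

Write $W(H)=(\operatorname{ck}(H),\widetilde H(z))$ and $\sigma_i=(c_i,y_i)-W(F_i)$. For a set $B$ of $\Delta$ positions, let $V_B$ be the image under $W$ of the arrays supported on $B$. We have just shown that no subspace $V_B$ contains both $\sigma_0$ and $\sigma_1$. Hence each $V_B$ contains $\sigma_0+\rho\sigma_1$ for at most one $\rho$. There are at most $2^{\ell\Delta}$ sets $B$, and the new list is far from $F'$ exactly when $\sigma_0+\rho\sigma_1$ lies in no $V_B$.

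Summing over $j$, the verifier rejects or the list stays far, except with probability $2\Delta^22^{-b}+O(\ell^42^{\ell\Delta}/q)$.

**3. Discarding half.** The array $F$ now has order $b$. Each fold sends $(u,i)$ to $u+ia$ with weight $\rho^i$. Composing the folds gives

$$F(p)=\sum_{u:\ \pi(u)=p}E(u)\prod_{j=b+1}^k\rho_j^{\lambda_j(u)},\tag{2}$$

with a linear surjection $\pi:\mathbb F_2^k\to\mathbb F_2^b$ and linear forms $\lambda_j$, all known to the verifier.

The prover sends an array $F^*$ of order $b$, asserted to equal $F$. The verifier checks that $F^*$ satisfies the list and draws a uniform affine hyperplane $P\subset\mathbb F_2^b$. The next phase works on $\pi^{-1}(P)\cong\mathbb F_2^{k-1}$, with the list $F(p)=F^*(p)$ for $p\in P$. By (2) these are claims about the restriction of $E$, with $(b-1)+(k-b)=k-1$ factors.

*Analysis.* If the list was far, $F^*$ has $r>\Delta$ errors. Each lies in $P$ with probability $1/2$, and these events have pairwise nonpositive covariance. By Chebyshev's inequality, $P$ misses all of them with probability at most $1/r<1/\Delta$. Otherwise the new list contains a false claim.

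*Proof of Theorem 6.* Run phases until $k\le b$. The prover then sends all entries of $x\circ\iota$ and $E$. The verifier checks group membership and the list. For each position, it records the asserted entry of $x$ and the corresponding scalar equation. If the list contains a false claim, this step catches the prover.

The honest prover passes every check and creates only true obligations. If the initial claim is false, the prover escapes with probability at most

$$\ell\left(\frac{3\Delta^2}{2^b}+\frac1\Delta\right)+O\!\left(\frac{\ell^52^{\ell\Delta}}q\right)\le\frac14+O(1/C)\le\frac12.$$

There are at most $\ell$ phases, and $2^b=O(\ell^3)$. By Lemma 4, each phase uses $O(\ell^3)$ reals and $O(\ell^2)$ rounds, and the stated time bounds follow. □

## 5 FROM THE HOMOMORPHISM PROTOCOL TO LINEAR-TIME VERIFICATION

*Proof of Theorem 2.* Regard each matrix as an array, and keep a list of claims for each. Start by evaluating the multilinear extension of the claimed output at a random point. A false output gives a false claim except with probability $\ell/q$.

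Process the instructions in reverse order. Reduce the list for the result of the instruction to a point claim by Lemma 4(a), and pass this claim to the operands as follows.

- For a transposition, permute the variables.
- For a sum or difference, the prover supplies the values of the two operands' extensions at the same point, and the verifier checks that they are consistent with the claim.
- For a product, apply sum-check to the appropriate identity below. The prover supplies the two final operand values, and the verifier checks them against the sum-check value.
$$\widetilde{AB}(z,z')=\sum_u\widetilde A(z,u)\widetilde B(u,z'),\qquad \widetilde{A\odot B}(z)=\sum_u\operatorname{eq}(z,u)\widetilde A(u)\widetilde B(u).$$
- For $\exp$, $\ln$, reciprocal or sign, run Theorem 6 on the claim $\lceil\log_2(6T)\rceil$ times in succession. Add the resulting claims to the operand's list and store the scalar equations.

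For each input matrix, reduce its list to one point claim and check it directly. These checks take time $O(I)$ in total.

The stored equations for reciprocal and sign need only arithmetic and tests. Each remaining one can be written as $e^{\alpha_i}=\beta_i$ with $\beta_i>0$. Draw independent $r_i\in[q]$ and check

$$\exp\Big(\sum_ir_i\alpha_i\Big)=\prod_i\beta_i^{r_i},\tag{3}$$

computing the powers by repeated squaring. This is the verifier's only exponential. Equation (3) holds exactly when $\sum_ir_i(\alpha_i-\ln\beta_i)=0$. If some stored equation is false, this has probability at most $1/q$.

A false claim thus passes to an earlier matrix or a stored equation until it is detected. The homomorphism steps fail with total probability at most $1/6$. All other steps fail with total probability $O(T\ell^3/q)\le1/6$. The protocol creates $T\log T\operatorname{poly}(\ell)$ claims and equations, and $\log q=O(\ell^2+\log T)$. The cost bounds follow from Lemma 4 and Theorem 6. □

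*Proof of Theorem 1.* Pad $Q,K,v$ and the claimed output with zeros to power-of-two dimensions. Let $\mathbf 1_n,\mathbf 1_m$ be the indicator vectors of the original queries and keys. The program

$$E=\exp(QK^\top),\qquad o=\mathbf 1_n\odot(Ev)\odot(E\mathbf 1_m)^{-1},$$

with entrywise $\exp$ and reciprocal, has $O(1)$ instructions and is regular for all $Q,K,v$. Apply Theorem 2 with $2^\ell=O(nm+(n+m)d)$. □

## 6 EXP/LOG COMPLEXITY OF VERIFICATION

Let $S(z)$ be an $n\times m$ matrix of rational functions. Following Anonymous (2026), let $\tau(S)$ be the dimension over $\mathbb Q$ of the span of the differences $s_{ij}-s_{i1}$ modulo constants. They show that $\tau(S)$ is the minimum number of exp/log gates needed to evaluate $\operatorname{softmax}(S)v$, and that $\tau(QK^\top)=n(m-1)$.

**Theorem 7 (Trade-off).** *Suppose a verifier for $\operatorname{softmax}(S(z))v$ has error less than one on a nonempty open set. If it has $R$ rounds, and every path has at most $c$ messages and $t$ exp/log nodes, then*

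$$t\,(c+n)^R\ge\tau(S).$$

So the exponential in Theorem 1 cannot be removed when $m\ge2$. For $R=0$, the theorem says that a deterministic verifier saves no exponential, however long the proof. For dense attention with $R=t=1$, it gives $c\ge n(m-2)$. Sending all $n(m-1)$ weight ratios and applying (3) nearly attains this.

**Corollary 8 (Rounds).** *Every such verifier for $\mathcal A_{n,d,m}$ on all real inputs satisfies $t(c+1)^R\ge m-1$. If $t$ and $c$ are polylogarithmic in $m$, then $R=\Omega(\log m/\log\log m)$.*

*Proof.* Set all queries but one to zero. Their outputs equal the mean of $v$, which the verifier can compute arithmetically. Apply Theorem 7 to the remaining row. □

We prove Theorem 7 by deforming the honest prover's strategy. A *strategy* assigns a real number to each message node. Appendix A shows that, on some connected open set $U_0$ of inputs $\zeta$, there are accepting strategies that depend analytically on $\zeta$ and reach a fixed subtree $\mathcal T$. Every value in $\mathcal T$ is then an analytic function of $\zeta$.

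Let $\mathcal M$ be the fraction field of the analytic functions on $U_0$. Let $\Omega$ be its space of Kähler differentials over $\mathbb R(\zeta)$. Functions are algebraically independent over $\mathbb R(\zeta)$ exactly when their differentials in $\Omega$ are linearly independent. Each partial derivative $\partial$ acts on $\Omega$ by

$$\nabla_\partial(g\,\mathrm df)=(\partial g)\,\mathrm df+g\,\mathrm d(\partial f).$$

For analytic $a$, put $\eta(a)=\mathrm de^a/e^a-\mathrm da$. Direct calculation gives $\nabla_\partial\eta(a)=0$. We use one consequence of Ax (1971, Theorem 3):

> **(Ax)** If analytic functions are algebraic over $\mathbb R(\zeta)$ and $\mathbb Q$-linearly independent modulo constants, then their exponentials are algebraically independent over $\mathbb R(\zeta)$.

Let $\gamma(\zeta)$ list the inputs, the true outputs, the values in $\mathcal T$, and any finitely many auxiliary analytic functions. Put $\mathcal K=\mathbb R(\gamma)$.

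**Lemma 9 (Deformations).** *Fix finitely many differentials and derivations of $\mathcal K$ over $\mathbb R(\zeta)$. For almost every $\zeta^*\in U_0$, there is an analytic manifold $Y$ through $p^*=\gamma(\zeta^*)$ with these properties.*

*(a) Its points have input coordinates $\zeta^*$ and satisfy every polynomial identity satisfied by $\gamma$.*

*(b) The derivations define analytic vector fields on $Y$. Every subfamily of the differentials has constant rank on $Y$, equal to its rank in $\Omega$.*

*(c) Each $p\in Y$ specifies a claimed output $o(p)$ and a strategy. If $p$ satisfies the equations of all non-arithmetic operations on a root-to-leaf path of $\mathcal T$, then under that path's coin outcomes the verifier follows the path and accepts.*

The proof is in Appendix A.

*Proof of Theorem 7.* Each exp/log node $g$ imposes an equation $\beta_g=e^{\alpha_g}$ on its input and output. The function $h_g=\ln\beta_g-\alpha_g$ on $Y$ vanishes at $p^*$ and has differential $\eta(\alpha_g)$. For a node $\nu$ of $\mathcal T$, let $\mu_\nu$ consist of the claimed output and the messages received before $\nu$. It has at most $c+n$ coordinates.

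Apply Lemma 9 to all the forms $\eta(\alpha_g)$ and $\mathrm d\mu_\nu$. For any set $G$ of exp/log nodes,

$$Y_G=\{p\in Y:h_g(p)=0\text{ for all }g\in G\}$$

is then a submanifold, and each $\mu_\nu$ has constant rank on it.

Call a value of $\mu_\nu$ *winning* if it leads to $\nu$ under the coin outcomes on the path to $\nu$, and the prover can then be accepted with probability one. Suppose each path starting at $\nu$ has at most $r$ coin nodes. We construct a set $G_\nu$ of size at most $t(c+n)^r$ such that $\mu_\nu(p)$ is winning for every $p\in Y_{G_\nu}$ near $p^*$.

At a leaf, take the exp/log nodes on its path and use Lemma 9(c). An internal node other than a coin has one child in $\mathcal T$, and we take that child's set.

At a coin node, start with $G=\varnothing$. While adding some child's set to $G$ lowers the rank of $\mu_\nu$ on $Y_G$, add it. This happens at most $c+n$ times. Let $G_\nu$ be the final set. For every child $\nu'$, the map $\mu_\nu=\mu_{\nu'}$ has the same rank on $Y_{G_\nu\cup G_{\nu'}}$ as on $Y_{G_\nu}$. By the constant rank theorem, the two images agree locally. Each nearby value of $\mu_\nu$ on $Y_{G_\nu}$ is therefore winning at every child, and so at $\nu$.

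At the root, $\mu_\nu=o$, and only the true output is winning. So $o$ has rank zero on $Y_G$ for a set $G$ of size at most $t(c+n)^R$. Equivalently,

$$\mathrm do_i\in\mathcal N:=\operatorname{span}_{\mathcal M}\{\eta(\alpha_g):g\in G\}\qquad\text{for all }i.$$

The space $\mathcal N$ is stable under each $\nabla_\partial$. Taking $\partial=\partial/\partial v_j$ shows that it contains the differential of every softmax weight, and hence of every ratio $e^{s_{ij}-s_{i1}}$. By (Ax), $\tau(S)$ of these ratios are algebraically independent. Thus $|G|\ge\dim\mathcal N\ge\tau(S)$. □

## 7 EXTENSIONS AND THE SCOPE OF THE UPPER BOUND

**Whole transformers.** Consider a transformer with $L$ layers, $H$ heads per layer and $W$ weights, acting on $N$ tokens of width $D$. Assume its dimensions are powers of two. We allow full or causal softmax attention, residual connections, layer or RMS normalization with a positive stabilizer, and SiLU or SwiGLU feed-forward blocks.

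**Corollary 10 (Transformers).** *Such a transformer has a verifier with error $1/3$ on all real inputs that runs in time $O(W+ND)+LH\operatorname{polylog}(NW)$ and evaluates one exponential.*

*Proof.* Row sums and broadcasts are products with all-ones vectors. Also $y^{-1/2}=\exp(-\tfrac12\ln y)$ and $\operatorname{SiLU}(y)=y/(1+e^{-y})$. The transformer is therefore a matrix program with $O(LH)$ instructions, regular on all inputs.

The causal mask need not be read. Splitting $j\le i$ according to the first differing bit writes its multilinear extension as a sum of $1+\log_2N$ explicit products. Apply Theorem 2. □

**Exact GELU.** The GELU activation is $y\,\Phi(y)$, where $\Phi$ is the standard Gaussian distribution function (Hendrycks & Gimpel, 2016). Theorem 2 covers its usual tanh approximation. The exact function behaves differently. Consider the layer

$$\mathcal G(Q,K,v)_i=\sum_{j=1}^m v_j\,s_{ij}\,\Phi(s_{ij}),\qquad s_{ij}=(QK^\top)_{ij},$$

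and give the verifier $\Phi$ as an additional operation. Write $\varphi=\Phi'$ and $\theta(a)=\mathrm d\Phi(a)-\varphi(a)\,\mathrm da$.

**Theorem 11 (GELU).** *If a verifier for $\mathcal G$ has error $\varepsilon$ on a nonempty open set, then some path has at least $(1-\varepsilon)nm$ $\Phi$-nodes. This holds for any number of rounds, messages, and exp/log nodes.*

The bound is tight up to rounding: the prover can send all $nm$ activations, and the verifier can check a random subset. The proof uses the following lemma, proved in Appendix B.

**Lemma 12.** *Let $s=s_{ij}$. In $\Omega$, the form $\theta(s)$ is not in the span of the forms $\eta(a)$, for all analytic $a$, and $\theta(a)$, for analytic $a\ne\pm s$.*

*Proof of Theorem 11.* Suppose each path has at most $t$ $\Phi$-nodes. Say that a path of $\mathcal T$ *touches* $(i,j)$ if it has a $\Phi$-node whose input is identically $\pm s_{ij}$. Each path touches at most $t$ pairs. So some pair is touched with probability at most $t/(nm)$ over the coins. Let $s=s_{ij}$ be its score.

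Include $a$, $\Phi(a)$ and $e^{-a^2/2}$ in $\gamma$ whenever $a$ is a score or the input of a $\Phi$-node. By Lemma 12, some derivation of $\mathcal K$ over $\mathbb R(\zeta)$ pairs to one with $\theta(s)$ and to zero with each of the following:

- the forms $\eta(\alpha_g)$ of the exp/log nodes;
- the forms $\eta(-a^2/2)$ for the included $a$;
- the forms $\theta(a)$ for the included $a\ne\pm s$.

Follow its integral curve in $Y$ from $p^*$ for a short time. By the first condition, all exp/log equations persist. By the second, the coordinate for $e^{-a^2/2}$ remains that function of the coordinate for $a$. The third then shows that the $\Phi$-equations with $a\ne\pm s$ persist.

The coordinate for $\Phi(s)$ moves at unit speed. By Lemma 9(a), $o_i$ moves at speed $v_js_{ij}$, which is nonzero for almost every $\zeta^*$. We obtain a false output that, by Lemma 9(c), is accepted on every path not touching $(i,j)$. Hence $\varepsilon\ge1-t/(nm)$. □

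**Scope and open directions.** All costs are unit-cost real operations. The protocol uses exact equality tests and very large numbers, so it gives no guarantee of numerical stability. The lower bounds assume public coins and perfect completeness, and they do not apply to approximations. For polylogarithmic $t$ and $c$, the optimal number of rounds lies between $\Omega(\log N/\log\log N)$ and $O(\log^3N)$. We also leave open which analytic activations can be verified with polylogarithmically many evaluations.

## 8 CONCLUSION

Exact attention needs quadratically many exponentials to compute and one to verify. The addition law lets a single equation test many entries at once, and checksums make this test effective on entries that are never sent. The score-difference dimension still limits verification, now through the number of rounds. Exact GELU admits no comparable saving, so the cost of verifying a network exactly depends on which transcendental functions it uses.

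## REFERENCES

Anonymous. Exact softmax attention has the rectangular matrix-multiplication exponent in extended arithmetic circuits. Under review for ICLR 2027, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

M. Bellare, J. Garay, and T. Rabin. Fast batch verification for modular exponentiation and digital signatures. *EUROCRYPT*, 1998.

D. Bitan, Z. DeStefano, S. Goldwasser, Y. Ishai, Y. T. Kalai, and J. Thaler. Sum-check protocol for approximate computations. IACR ePrint 2025/2152, 2025.

Z. Chen, M. Wu, M. Heinrich, J. Zeng, H. Lan, T. Zhang, and R. Tan. Communication-efficient verifiable attention for LLM inference. arXiv:2606.16352, 2026.

S. Goldwasser, Y. T. Kalai, and G. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

D. Hendrycks and K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415, 2016.

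Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

O. Reingold, G. Rothblum, and R. Rothblum. Constant-round interactive proofs for delegating computation. *STOC*, 2016.

O. Reingold, G. Rothblum, and R. Rothblum. Efficient batch verification for UP. *CCC*, 2018.

M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79:963–972, 1972.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65:485–492, 1976.

G. Rothblum and R. Rothblum. Batch verification and proofs of proximity with polylog overhead. *TCC*, 2020.

G. Rothblum, S. Vadhan, and A. Wigderson. Interactive proofs of proximity: Delegating computation in sublinear time. *STOC*, 2013.

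T. Solberg. Sable: A small-field sumcheck argument for bit-exact inference of large language models. arXiv:2611.14083, 2026.

E. Soria-Vazquez. Doubly efficient interactive proofs over infinite and non-commutative rings. *TCC*, 2022.

J. Thaler. Time-optimal interactive proofs for circuit evaluation. *CRYPTO*, 2013.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

## A ANALYTIC STRATEGIES AND THEIR DEFORMATIONS

**Analytic strategies.** The verifier has finitely many subtrees. Fix one whose leaves all accept, and consider the pairs of an input and a strategy that reach exactly this subtree when the true output is claimed. Definedness of the operations and strict test outcomes are open conditions. Zero test outcomes are analytic equations. These pairs therefore form an analytic subset of an open set, which is a countable union of analytic submanifolds.

By perfect completeness, the projections of all these manifolds cover an open set of inputs. By Sard's theorem, one projection is a submersion at some point. A local analytic section there gives $U_0$, $\mathcal T$ and the strategies.

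*Proof of Lemma 9.* Let $X$ be the Zariski closure of $\gamma(U_0)$. It is irreducible with function field $\mathcal K$. A nonzero analytic function vanishes only on a null set, so $\gamma(\zeta^*)$ avoids any given proper subvariety of $X$ for almost every $\zeta^*$.

We avoid the singular locus, the locus where the projection to the inputs is not a submersion, the poles of the given forms and derivations, and the loci where a subfamily of the forms loses rank on the fibers. Let $Y$ be a small neighborhood of $p^*$ in the real fiber of $X$ over $\zeta^*$. It is an analytic manifold. This gives (a) and (b), since in characteristic zero the rank of a family of differentials does not change on passing from $\mathcal K$ to $\mathcal M$.

Arithmetic operations and zero test outcomes are polynomial identities, so they hold on $Y$. Strict signs, nonzero denominators and positive logarithm inputs persist near $p^*$. Induction along the path now gives (c). □

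## B PROOF OF LEMMA 12

Put $\kappa(a)=\theta(a)-\Phi(a)\,\eta(-a^2/2)$. From $\eta(-a^2/2)=\mathrm d\varphi(a)/\varphi(a)+a\,\mathrm da$ we obtain $\nabla_\partial\theta(a)=\varphi(a)(\partial a)\,\eta(-a^2/2)$, and then

$$\nabla_\partial\kappa(a)=0,\qquad \mathrm d\kappa(a)=\eta(-a^2/2)\wedge\kappa(a),\qquad \mathrm d\eta(a)=0.\tag{4}$$

Forms killed by every $\nabla_\partial$ are independent over $\mathcal M$ whenever they are independent over $\mathbb R$. To see this, normalize one coefficient of a shortest relation to one and apply each $\nabla_\partial$.

Let $V$ be the real span of all the $\eta(a)$. If the lemma fails, there is consequently a relation

$$\sum_{k=0}^rc_k\kappa_k\in V,\qquad \kappa_k=\kappa(a_k),\quad c_k\in\mathbb R\setminus\{0\},\tag{5}$$

with $a_0=s$ and $a_k\ne\pm s$ for $k\ge1$. Choose one with $r$ least, and write $\eta_k=\eta(-a_k^2/2)$. Applying $\mathrm d$ and using (4) gives

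$$\sum_kc_k\,\eta_k\wedge\kappa_k=0.\tag{6}$$

**All $\eta_k$ are equal.** Suppose that $\eta_1\ne\eta_0$. Choose an $\mathcal M$-linear functional $\lambda$ that is real on all the $\eta_k,\kappa_k$ and separates $\eta_1$ from $\eta_0$. Contracting (6) with $\lambda$ gives $\sum_kc_k\lambda(\eta_k)\kappa_k\in V$. Subtracting $\lambda(\eta_1)$ times (5) removes $\kappa_1$ and keeps $\kappa_0$. This contradicts minimality.

**The arguments are algebraic.** Put $b_k=(s^2-a_k^2)/2$. Then $\eta(b_k)=\eta_k-\eta_0=0$. By Rosenlicht (1976, Proposition 4), an identity $\mathrm du/u=\mathrm dw$ forces both $u$ and $w$ to be algebraic over the base field. So $b_k$ and $e^{b_k}$ are algebraic over $\mathbb R(\zeta)$, and (Ax) shows that $b_k$ is constant. For $k\ge1$ it is nonzero, because $a_k\ne\pm s$. In particular, every $a_k$ is algebraic over $\mathbb R(\zeta)$, and $\mathrm da_k=0$.

**Taking a trace.** By (Ax), the field $\mathcal L=\mathbb R(\zeta,\varphi(s))$ is purely transcendental over $\mathbb R(\zeta)$, and $\eta_0=\mathrm d\varphi(s)/\varphi(s)\ne0$. Equation (6) now says that $\sum_kc_k\kappa_k$ is a multiple of $\eta_0$. Hence $w=\sum_kc_k\Phi(a_k)$ has $\mathrm dw\in\mathcal M\,\mathrm d\varphi(s)$, so $w$ is algebraic over $\mathcal L$. For each partial derivative,

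$$\partial w=\varphi(s)\,\partial s\,\Big(c_0+\sum_{k\ge1}c_ke^{b_k}\frac s{a_k}\Big).$$

For $k\ge1$, the element $a_k^2=s^2-2b_k$ is not a square in $\mathcal L$. Otherwise it would be the square of a polynomial $g$ in $\zeta$, and $(s-g)(s+g)=2b_k\ne0$ would make $s$ constant. So $1/a_k$ has trace zero over $\mathcal L$.

The normalized trace from $\mathcal L(w,a_1,\dots,a_r)$ to $\mathcal L$ commutes with every $\partial$. It sends $w$ to an element $w'\in\mathcal L$ with $\partial w'=c_0\,\partial\Phi(s)$ for all $\partial$. Thus $\Phi(s)\in\mathcal L$.

Fix all inputs except one coordinate of query $i$ at generic values. Then $\Phi(y)$ is a rational function of $y$ and $e^{-y^2/2}$. This contradicts Liouville's theorem that $\Phi$ is not elementary (Rosenlicht, 1972). □
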